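# The Two-Armed-Bandit Problem With Finite Memory and $k$-Wise Independent Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper treats the two-armed-bandit problem with time-invariant $m$-state memory when the trials are only $k$-wise independent, for a fixed $k\ge2$. Two coins have known, distinct biases in $(0,1)$, and the two assignments of biases to coins are equally likely. At each trial the automaton receives $b$ fresh fair bits, independent of the coins. Let $\epsilon$ be the least long-run proportion of tosses of the worse coin that can be guaranteed against all $k$-wise independent outcome sequences. For $b\ge1$ and large $m$, it is shown that

$$\ln(1/\epsilon)=\Theta\left(\min\left\{m,\ (bm)^{1-1/(2\lfloor\log_2k\rfloor)}\right\}\right),$$

with constants depending only on $k$ and the biases. Thus one fair bit per trial gives $\epsilon=e^{-\Theta(\sqrt m)}$ under pairwise independence, and the power of $m$ changes exactly when $k$ reaches a power of two. Deterministic automata achieve only $\epsilon=\Theta(m^{-\lfloor k/2\rfloor})$. With unlimited randomization, $\epsilon$ equals the value found by Cover and Hellman for independent trials.

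## I. Introduction

An experimenter holds two coins, $A$ and $B$. Their probabilities of heads are $p_0$ and $p_1$ in an unknown order, where $0<p_1<p_0<1$. He tosses one coin per trial and scores a success whenever he uses the better one. His memory has $m$ states and no clock. For independent trials and equal priors, Cover and Hellman [1] proved that the supremum of the long-run proportion of successes is

$$r^*=\frac{l^{m-1}}{l^{m-1}+1},\qquad l=\max\left\{\frac{p_0}{p_1},\frac{1-p_1}{1-p_0}\right\}.\tag{1}$$

The independence assumption displayed in [1, Sec. I] involves only two trials at a time. The analysis uses mutual independence, as was surely intended. With unlimited memory the distinction is unimportant, since pairwise independence suffices for the law of large numbers. We ask how much it matters with finite memory. The answer depends on another feature stressed in [1], artificial randomization.

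Let $Z_n=(Y_n^A,Y_n^B)\in\{0,1\}^2$ record what the coins would show at trial $n$. Under $H_0$ its law is $R_0=\mathrm{Ber}(p_0)\times\mathrm{Ber}(p_1)$, and under $H_1$ its law is $R_1=\mathrm{Ber}(p_1)\times\mathrm{Ber}(p_0)$. A *$k$-environment* for $H_h$ is a law of $(Z_n)$ under which any $k$ of the $Z_n$ are independent with law $R_h$. Stationarity is not assumed.

The automaton has a fixed initial state $T_0$ and follows the algorithm

$$e_n=e(T_{n-1},W_n)\in\{A,B\},\qquad T_n=f(T_{n-1},W_n,Y_n^{e_n})\in\{1,\dots,m\}.\tag{2}$$

The words $W_n$ are uniform on $\{0,1\}^b$, mutually independent, and independent of $(Z_n)$. The case $b=0$ gives deterministic automata, and $b=\infty$ permits arbitrary randomization. For independent trials, averaging out $W_n$ puts (2) in the form used in [1].

Define

$$r_h=\inf\ \liminf_{N\to\infty}\frac1N\sum_{n=1}^N\Pr\{\text{success at trial }n\},\qquad \epsilon_k(m,b)=1-\sup\frac{r_0+r_1}{2}.\tag{3}$$

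The infimum is over $k$-environments for $H_h$, and the supremum is over automata (2).

Throughout, $k\ge2$ is fixed and $d=\lfloor\log_2k\rfloor$. Positive constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $k,p_0,p_1$ and may change from line to line. We prove that, for all sufficiently large $m$,

$$\epsilon_k(m,b)=\begin{cases}\Theta\left(m^{-\lfloor k/2\rfloor}\right),&b=0,\\[2pt] \exp\left[-\Theta\left(\min\{m,(bm)^{1-1/(2d)}\}\right)\right],&1\le b<\infty,\\[2pt] 1/(l^{m-1}+1),&b=\infty.\end{cases}\tag{4}$$

The middle line is the main result. Section III proves the bound for all automata, and Section IV constructs automata that meet it. Sections V and VI treat the two extreme cases.

## II. History of the Problem

Memory constraints entered the bandit problem through Robbins [2] and Tsetlin [3]. The solution (1) grew out of Hellman and Cover's work on hypothesis testing [4]. A recent survey is [5].

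For independent trials, randomization has a limited effect. The deterministic rule that changes coins after $\lfloor m/2\rfloor$ consecutive tails already fails with a frequency exponentially small in $m$. Hellman [6] showed that, in a fixed testing problem, randomization saves only a bounded number of bits of memory. Berg, Ordentlich, and Shayevitz [7] bounded the deterministic error exponent. Managoli and Prabhakaran [8] let an adversary choose the conditional law of each observation from a prescribed set, and found the exact exponent for randomized automata. A $k$-environment falls outside such separated models, because its conditional laws may be arbitrary under either hypothesis.

Fixed functions and random walks with $k$-wise independent inputs are studied in [9]–[11]. Those papers do not optimize over automata. We know of no earlier bounds on $\epsilon_k(m,b)$ beyond the lower bound supplied by (1).

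Several of our tools are borrowed. Leighton and Rivest [12] applied the Markov chain tree theorem to finite-memory inference. Replacing a history-dependent process by a Markov chain with the same transition frequencies is standard, and is done in [8]. The cancellation of low-order correlations by mixing is due to Alon, Goldreich, and Mansour [13]. The duality between $k$-wise independence and polynomials appears in [9]. The reflected counter is Page's [14].

## III. A Bound for All Automata

We shall construct a source for each hypothesis so that the two differ appreciably only in the probabilities of rare transitions. An automaton with few random bits must spend states to wait for such transitions, and so cannot exploit many of them.

### Definitions

A sequence of random bits $\xi_1,\xi_2,\dots$ is an *$(s,\theta)$-sequence* if any $s$ of them are independent with mean $\theta$. For $s=0$ there is no condition. Put $\chi_S=\prod_{n\in S}(\xi_n-\theta)$. The condition is then equivalent to $E\chi_S=0$ for $1\le|S|\le s$.

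Since $R_0$ and $R_1$ are strictly positive, the segment joining them can be extended slightly at both ends. Hence there are strictly positive laws $Q_0,Q_1$ and numbers $\theta_0,\theta_1\in(0,1)$ such that

$$R_h=(1-\theta_h)Q_0+\theta_hQ_1.\tag{5}$$

A bit sequence *drives* the automaton if, given the bits, the $Z_n$ are drawn independently from $Q_{\xi_n}$. A $(k,\theta_h)$-sequence then produces a $k$-environment for $H_h$.

Fix $0<\rho\le1$. A *frame* is a finite directed multigraph in which each arc $a$ carries a bit and a weight $w(a)\in(0,1]$. A random walk, not necessarily Markov, *obeys* the frame if, given its past, it takes each arc $a$ leaving its current vertex with probability in

$$[\,w(a)^{1+\rho},\ w(a)\,].\tag{6}$$

The walk *emits* the bits on the arcs it takes.

For $0<q\le\frac12$, form a frame $G[q]$ from a frame $G$ as follows. Multiply all weights by $1-q$. Then, for every ordered pair of vertices, equal or not, add two arcs of weight $q$ carrying the bits 0 and 1.

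Given a walk $X$ on $G$ and a bias $\theta$, define a walk $X[q]$ on $G[q]$. *Mark* each time independently with probability $q$. At unmarked times, follow the current copy of $X$. At a marked time, move to the initial vertex of a fresh independent copy of $X$, along a new arc whose bit is an independent $\mathrm{Ber}(\theta)$ variable.

An *edited* $X[q]$ is defined in the same way, except that a marked bit may depend on the past. Each of its two values must have conditional probability at least $\frac12\min\{\theta,1-\theta\}$.

Suppose that $X$ obeys $G$ and starts at every vertex with probability at least $e^{-\lambda}$. Then $X[q]$, edited or not, obeys $G[q]$ provided that

$$q^\rho\le\tfrac12e^{-\lambda}\min\{\theta,1-\theta\}.\tag{7}$$

Indeed, (6) is inherited by the old arcs, and (7) gives it for the new ones.

### Lemma 1

Let $X$ emit an $(s,\theta)$-sequence and let $V$ emit a $(2s+1,\theta)$-sequence, where $s\ge0$. There is an edited $V[q]$, denoted $V'$, such that the mixture $\eta X[q]+(1-\eta)V'$ emits a $(2s+1,\theta)$-sequence. Here $\eta=c(s,\theta)\,q^{2s+1}\le\frac12$.

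*Proof:* Let $1\le|S|\le2s+1$ and $\ell(S)=\max S-\min S+1$. Let $x_S$ be the mean of $\chi_S$ under $X[q]$, and condition on the marks. If $S$ contains a mark, the conditional mean is zero. If a mark separates two elements of $S$, then $S$ is divided among independent copies of $X$. One copy receives between 1 and $s$ elements, and the conditional mean is again zero. Therefore

$$|x_S|\le(1-q)^{\ell(S)},\qquad x_S=0\ \text{ if }|S|\le s.\tag{8}$$

To define $V'$, choose $(i,j)$ uniformly among the $J$ pairs with $s<j\le2s+1$ and $0\le i<j$. Skip the first $i$ marks, and divide the others into consecutive groups of $j$. All marked bits are fresh $\mathrm{Ber}(\theta)$ variables except the last bit of each group. For a group $S$, this bit takes the value $x$ with probability

$$\theta^x(1-\theta)^{1-x}(1+\beta_S\chi_S),$$

where $\chi_S$ is evaluated with that value. This is a permissible edit if $|\beta_S|\le\frac12$.

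Let $1\le|S|\le2s+1$ again. Given the marks and the groups, the mean of $\chi_S$ under $V'$ vanishes unless $S$ is a union of groups. Two groups have at least $2s+2$ elements, so $S$ must be a single group. The mean is then $\beta_S\sigma^{|S|}$, where $\sigma=\theta(1-\theta)$.

A set $S$ with $s<|S|\le2s+1$ is a group with probability $q^{|S|}(1-q)^{\ell(S)-|S|}/J$. Choose

$$\eta=\frac{(q\sigma)^{2s+1}}{4J},\qquad \beta_S=-\frac{\eta}{1-\eta}\cdot\frac{Jx_S}{(q\sigma)^{|S|}(1-q)^{\ell(S)-|S|}}.$$

By (8), $|\beta_S|\le\frac12$. Under the mixture, $E\chi_S=0$ for $1\le|S|\le2s+1$. ∎

Call a frame *small* if it has at most $C$ arcs and every vertex has a loop of weight at least $c$. Put $s_i=2^{i+1}-1$, so that $s_{-1}=0$ and $s_i=2s_{i-1}+1$.

### Lemma 2

For $0\le i,j<d$, there is a small frame obeyed by two walks, one emitting an $(s_i,\theta_0)$-sequence and the other an $(s_j,\theta_1)$-sequence. Every weight, and the initial probability of every vertex under either walk, is at least $\exp(-C\rho^{-(i+j)})$.

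*Proof:* For $i=j=0$, take two vertices with loops of weight 1 carrying the bits 0 and 1. Walk $h$ starts at the second vertex with probability $\theta_h$.

We also need auxiliary cases. For $(i,-1)$, take one vertex with loops of weights $1-\theta_0$ and $\theta_0$, and let both walks emit independent $\mathrm{Ber}(\theta_0)$ bits. For $(-1,j)$, do the same with $\theta_1$. All weights in these cases are at least $c$.

Now let $i+j\ge1$. By induction, take walks $X^0,X^1$ on $G$ for the case $(i-1,j)$, and walks $V^0,V^1$ on $G'$ for the case $(i,j-1)$. Put $q=\exp(-C'\rho^{-(i+j)})$. For a large constant $C'$, condition (7) holds for all four walks.

The new frame is the disjoint union of $G[q]$ and $G'[q]$. For the first walk, apply Lemma 1 to $X=X^0$ and $V=V^0$ with bias $\theta_0$. For the second, apply it to $X=V^1$ and $V=X^1$ with bias $\theta_1$. Both mixtures obey the new frame. Both give each half of it probability at least $cq^{C}$, so the stated lower bounds follow. ∎

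### Lemma 3

Let a strongly connected multigraph have $N$ vertices, out-degrees at most $\Delta$, and arc weights $u(a)\in(0,1]$. Suppose that each vertex of a set $U$ is the root of a spanning tree, directed toward the root, whose product of weights is at least $e^{-K}$. Consider two Markov chains that give each arc a probability in $[u(a)^{1+\rho},u(a)]$. Their stationary laws, conditioned on $U$, agree within a factor $\exp\{2\rho(K+N\ln\Delta)\}$.

*Proof:* By the Markov chain tree theorem [12], the stationary probability of $v$ is proportional to the sum, over spanning trees directed toward $v$, of the products of their arc probabilities. Let $\Sigma_v$ be this sum with $u$ in place of the probabilities. There are at most $\Delta^N$ trees. For $v\in U$, the sum for either chain is at most $\Sigma_v$. By convexity it is at least

$$\Sigma_v^{1+\rho}\Delta^{-N\rho}\ge\Sigma_v\,e^{-\rho(K+N\ln\Delta)}.$$

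Normalizing over $U$ completes the proof. ∎

### Lemma 4

Let $X^0,X^1$ obey a small frame that has an arc from every vertex to every other. Suppose that all weights and initial probabilities are at least $e^{-\lambda}$. For an automaton (2) with $1\le b<\infty$, let $F_0$ be the upper limit of the expected proportion of uses of $B$ when it is driven by $X^0$. Define $F_1$ likewise for $A$ and $X^1$. Then

$$F_0+F_1\ge m^{-1}\exp\{-C(\rho bm+\lambda)\}.\tag{9}$$

*Proof:* Let $M_x$ be the transition matrix of the automaton when $Z_n\sim Q_x$. The matrices $M_0$ and $M_1$ have the same support. Each row has at most $2^{b+1}$ positive entries, and each positive entry is at least $c2^{-b}$.

Form a product graph on pairs $(v,i)$ of a frame vertex and a memory state. For each frame arc $a:v\to v'$ with bit $x$, and each $i'$ with $M_x(i,i')>0$, draw an arc $(v,i)\to(v',i')$ of weight $u=w(a)M_x(i,i')$. Given the joint past, each available arc is taken with probability in $[u^{1+\rho},u]$. This graph has $N=O(m)$ and $\ln\Delta=O(b)$. Call an arc *heavy* if it comes from one of the frame loops of weight at least $c$. Heavy arcs have weight at least $c2^{-b}$.

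We first find a closed communicating class $\mathcal C$ of memory states such that, under both walks,

$$\Pr\{\text{the automaton enters }\mathcal C\}\ge m^{-1}e^{-\lambda-C\rho bm}.\tag{10}$$

This is immediate if $T_0$ lies in a closed class. Otherwise, condition both walks to start at a fixed vertex $v_0$. Merge the vertices over each closed class into one vertex, whose only outgoing arc has weight 1 and returns to $(v_0,T_0)$. Keep only the vertices reachable from $(v_0,T_0)$.

For either walk, count the expected traversals of each arc up to and including the first return arc. These numbers are finite and balance at every vertex. Dividing by the expected number of departures from each vertex gives a Markov chain of the kind in Lemma 3. Its stationary law, conditioned on the merged vertices, is the law of the class entered.

Every vertex reaches every merged vertex by heavy arcs and return arcs, so Lemma 3 applies with $K=O(bm)$. Choose a class entered with conditional probability at least $1/m$ under $X^0$. Removing the conditioning gives (10).

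Next, for each $h$, take a limit point of the time-averaged probabilities of traversing the arcs over $\mathcal C$. These frequencies also balance at every vertex, and their total is the probability of entering $\mathcal C$. The normalized vertex frequencies $\mu^h$ are therefore stationary for a chain of the kind in Lemma 3.

Each vertex $(v,i)$ over $\mathcal C$ is the root of a tree with only $O(1)$ arcs that are not heavy. To build it, lead all vertices with frame coordinate $v'$ to $(v',i)$ by heavy arcs. For each $v'\ne v$, add one arc from $(v',i)$ to a vertex with frame coordinate $v$. Hence $K=O(bm+\lambda)$, and $\mu^0,\mu^1$ agree within a factor $e^{C\rho(bm+\lambda)}$.

If $\alpha_i$ is the probability of choosing $A$ in state $i$, then

$$\sum_{v,i}\left[\mu^0(v,i)(1-\alpha_i)+\mu^1(v,i)\alpha_i\right]\ge e^{-C\rho(bm+\lambda)}.$$

Multiplying by the bound in (10) proves (9). ∎

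### Theorem 1

For $m\ge1$ and $1\le b<\infty$,

$$\epsilon_k(m,b)\ge\exp\left[-C\min\{m,(bm)^{1-1/(2d)}\}\right].\tag{11}$$

*Proof:* Independent trials form a $k$-environment, so (1) gives $\epsilon_k(m,b)\ge e^{-Cm}$.

For the other bound, take $G,X^0,X^1$ from Lemma 2 with $i=j=d-1$. Put $q=\exp(-C'\rho^{1-2d})$, with $C'$ large enough for (7). Lemma 4 applies to $X^0[q]$ and $X^1[q]$ on $G[q]$, with $\lambda=O(\rho^{1-2d})$.

Apply Lemma 1 once more, with $V$ emitting independent bits. It shows that the output of $X^h[q]$ is a mixture component, of weight at least $e^{-C\lambda}$, of an $(s_d,\theta_h)$-sequence. Since $s_d=2^{d+1}-1\ge k$, this sequence produces a $k$-environment. Thus

$$\epsilon_k(m,b)\ge m^{-1}\exp\{-C(\rho bm+\rho^{1-2d})\}.$$

Take $\rho=(bm)^{-1/(2d)}$, and absorb $m^{-1}$ into the exponential. ∎

## IV. A Class of Automata Meeting the Bound

The automata will be built from nested tests on a single coin. Each level has a much longer waiting time than the level inside it, and reverses the roles of the two biases.

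### Definitions

A *test* is an automaton with an entry state and two exits, *accept* and *reject*. At each step it reads one outcome $y_n$ and one word $W_n$. It has *time* $\tau$ if, from every state and for every outcome sequence, it exits within $\tau$ steps with probability at least $\frac12$.

Let $p$ be one of the biases and $p'$ the other. A test *against $p$* has *type* $(s,s')$ and *strength* $\Lambda$ if

$$\begin{aligned}\Pr\{\text{accept}\}&\le e^{-\Lambda}&&\text{for every }(s,p)\text{-sequence},\\ \Pr\{\text{accept}\}&\ge a_0&&\text{for every }(s',p')\text{-sequence}.\end{aligned}\tag{12}$$

The constant $a_0\in(0,\frac12]$ will be fixed in the proof of Lemma 6.

We use two devices that ignore the outcomes. Each has an integer parameter $g\ge1$ and needs $\lceil g/b\rceil$ states.

A *lottery* succeeds if $g$ fresh bits are all zero. It takes at most $g$ steps.

A *timer* waits until $\lceil g/b\rceil$ consecutive words each begin with $\min\{b,g\}$ zeros. Let $\pi$ be the probability that this pattern occurs at a given position. Then $4^{-g}\le\pi\le2^{-g}$. The duration $D$ of the timer satisfies

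$$\Pr\{D=u\}\le\pi,\qquad ED\le2/\pi.\tag{13}$$

The bound on the mean holds from any state of the timer.

### Lemma 5

Let a test have time $\tau$ and satisfy the second line of (12), with $s'\le k$. Let $\Phi_t$ be the probability, given the outcomes, that a timer started at time $t$ and followed by the test leads to acceptance. Call $t$ *weak* if $\Phi_t<a_0/2$. For every $(2s',p')$-sequence,

$$\Pr\{t\text{ is weak}\}\le C\tau^{s'+1}\pi.\tag{14}$$

*Proof:* Choose $n=O(\tau)$ so that the test exits within $n$ steps except with probability at most $a_0/4$. Let $\varphi(y_1,\dots,y_n)$ be its probability of accepting within $n$ steps. Then $E\varphi\ge3a_0/4$ under every $s'$-wise independent law with bias $p'$.

By linear programming duality, there is a polynomial $P\le\varphi$ on $\{0,1\}^n$, of degree at most $s'$, whose mean under independent $\mathrm{Ber}(p')$ bits is at least $3a_0/4$. The function $1-P$ is nonnegative with mean at most 1. Hence $|E(P\chi_S)|\le1$ for every nonempty $S$, where $\chi_S$ is centered at $p'$. Expanding in the orthogonal functions $\chi_S$ gives $\operatorname{Var}P\le Cn^{s'}$.

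Now

$$\Phi_t\ge\sum_u\Pr\{D=u\}\,P(y_{t+u},\dots,y_{t+u+n-1}).$$

For a $(2s',p')$-sequence, the right side has the same mean and variance as for independent bits. Terms whose indices differ by at least $n$ are uncorrelated. By (13), the variance is at most $2n\pi\operatorname{Var}P$. Chebyshev's inequality gives (14). ∎

### Remark

The machines below run in *rounds*. A round consists of a timer, a call to a fixed test of time $\tau$, and possibly a lottery lasting at most $\tau$ steps. We always arrange $\tau\pi\le1$, so the expected remaining duration of a round is at most $5/\pi$.

The starting times of the calls depend on the outcomes. However, a call can start at $t$ only if the timer pattern has just occurred. That event has probability $\pi$ and is independent of the outcomes and of later words. This has two consequences.

First, on a coin that produces an $(s,p)$-sequence,

$$\Pr\{\text{a call starts at }t\text{ and accepts}\}\le\pi e^{-\Lambda}.\tag{15}$$

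Second, given the outcomes, a round other than the first starts at a given time with probability at most $3\tau\pi$. To see this, sum over the starting time of the preceding call. That call and its lottery last more than $(i+1)\tau$ steps with probability at most $2^{-i}$. Combining this bound with (14), on a coin that produces a $(2s',p')$-sequence we have

$$\Pr\{\text{a round starts at a weak time within }N\text{ given trials}\}\le C(1+3\tau\pi N)\tau^{s'+1}\pi.\tag{16}$$

### Lemma 6

Let $1\le j\le2d-1$, and let $p$ be either bias. For every sufficiently large integer $L$, there is a test against $p$ of type $(2^{\lceil j/2\rceil},2^{\lfloor j/2\rfloor})$, with strength $cL^j$, time at most $\exp(CL^j)$, and $O(L^j+L^{j+1}/b)$ states.

*Proof:* Consider first $j=1$. Choose an integer score $x(y)$ with negative mean under $p$ and positive mean $\mu$ under $p'$. A counter $z$ starts at zero, and the following steps are repeated.

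1) Run a timer with $g=L$.

2) Read one outcome $y$ and replace $z$ by $\max\{0,z+x(y)\}$. Accept if $z\ge L$.

3) Run a lottery with success probability in $[1/(2L),1/L]$. Reject if it succeeds.

The time and the number of states are as claimed. If the timers and lotteries are imagined to continue after the test exits, their schedule is independent of the outcomes.

For a $(1,p')$-sequence, the sum of the first $\lceil2L/\mu\rceil$ scores has mean at least $2L$ and is bounded above by $CL$. It is therefore at least $L$ with probability at least $c$. Independently, the lotteries in these repetitions all fail with probability at least $c$. This gives the second line of (12), and we fix $a_0\le\frac12$ to serve for both choices of $p$.

For a $(2,p)$-sequence, choose constants $\delta,\zeta>0$ such that $Ee^{\zeta x(y)}\le1$ whenever the bias of $y$ is within $\delta$ of $p$. Given the outcomes, a timer started at $t$ selects a head with probability $\sum_u\Pr\{D=u\}y_{t+u}$. This quantity has mean $p$ and variance at most $\pi$. On average at most $2L$ timers start before a lottery succeeds. Thus, except with probability $2L\pi/\delta^2$, the quantity is within $\delta$ of $p$ at each of their starting times.

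Acceptance requires consecutive scores with sum at least $L$. Starting from any repetition, and stopping before the first exceptional timer, the exponential of $\zeta$ times the sum is a supermartingale given the outcomes. Hence

$$\Pr\{\text{accept}\}\le2L\pi/\delta^2+2Le^{-\zeta L}\le e^{-cL}.$$

For the induction, take a test against $p$ of type $(s,s')$, with strength $\Lambda=cL^j$ and time $\tau=\lceil\exp(CL^j)\rceil$. We construct a test against $p'$ of type $(2s',s)$. Starting from $(2,1)$, this rule generates the types in the statement.

The new test has $L$ stages. Each stage repeats a round consisting of a timer, a call to the old test, and a lottery with success probability $\gamma\in[\frac12e^{-\Lambda/2},e^{-\Lambda/2}]$. If the old test accepts, the new test rejects at once. If the lottery succeeds, the stage is completed. The new test accepts when all stages are completed. The timers have $g=\lceil C'L^{j+1}\rceil$, for a large constant $C'$.

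The expected duration is at most $5L/(\gamma\pi)$ from the entry state, and at most twice this from any state. This gives the claimed time. Each stage needs one timer, one lottery, and one copy of the old test, which gives the claimed number of states.

Suppose the outcomes form an $(s,p)$-sequence. The new test lasts more than $N=40L/(\gamma\pi)$ steps with probability at most $\frac18$. By (15),

$$\Pr\{\text{reject}\}\le\tfrac18+N\pi e^{-\Lambda}\le\tfrac18+80Le^{-\Lambda/2}\le\tfrac12.$$

Suppose instead that they form a $(2s',p')$-sequence. The test lasts more than $e^{L\Lambda}N$ steps with probability at most $e^{-L\Lambda}$. By (16), the probability that a round starts at a weak time during these steps is at most

$$C\tau^{s'+2}e^{L\Lambda}L\gamma^{-1}\pi\le e^{-L\Lambda},$$

provided $C'$ is large. Given the outcomes and the past, a round that starts at any other time causes rejection with probability at least $a_0/2$. It completes the stage with probability at most $\gamma$. A stage is therefore completed without a weak start with conditional probability at most $2\gamma/a_0$. Consequently,

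$$\Pr\{\text{accept}\}\le(2\gamma/a_0)^L+2e^{-L\Lambda}\le e^{-L\Lambda/3}.$$

This completes the induction. ∎

### Theorem 2

There is a constant $m_0$ such that, for $m\ge m_0$ and $1\le b<\infty$,

$$\epsilon_k(m,b)\le\exp\left[-c\min\{m,(bm)^{1-1/(2d)}\}\right].\tag{17}$$

*Proof:* Put $j=2d-1$. Lemma 6 supplies a test against $p_0$ of type $(2^d,2^{d-1})$ and strength $\Lambda=cL^j$. The automaton keeps tossing one coin while it repeats a round consisting of a timer, with $g=\lceil C'L^j\rceil$, and a call to this test. It changes coins when the test accepts. It has $O(L^j+L^{j+1}/b)$ states.

Since $2^d\le k$, inequality (15) applies to the better coin and (16) to the worse one. Put $N=\lceil e^{\Lambda/2}/\pi\rceil$. A failure at trial $n>N$ can arise in two ways.

First, the automaton may have left the better coin during the preceding $N$ trials. By (15), such failures have long-run expected frequency $O(N\pi e^{-\Lambda})=O(e^{-\Lambda/2})$.

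Second, it may have tossed the worse coin at all of the trials $n-N,\dots,n$. Consider the first $J=\lceil\Lambda\rceil$ rounds that start at or after $n-N$. One of three events must occur.

1) These rounds are not all finished before $n$. This has probability at most $5(J+1)/(\pi N)$.

2) A round on the worse coin starts at a weak time in the interval. By (16), this has probability at most $e^{-\Lambda}$ if $C'$ is large.

3) All $J$ rounds are on the worse coin, start at times that are not weak, and reject. This has probability at most $(1-a_0/2)^J$.

Thus the proportion of failures is at most $e^{-cL^j}$ in every $k$-environment. Take $L=\lfloor c\min\{m^{1/j},(bm)^{1/(j+1)}\}\rfloor$, with $c$ small enough that $m$ states suffice. This gives (17). ∎

### Example

With one fair bit per trial, Theorems 1 and 2 give the following orders of growth.

| $k$ | 2, 3 | 4 to 7 | 8 to 15 | 16 to 31 |
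|---|---|---|---|---|
| $\ln(1/\epsilon_k(m,1))$ | $m^{1/2}$ | $m^{3/4}$ | $m^{5/6}$ | $m^{7/8}$ |

## V. Deterministic Automata

Put $\kappa=\lfloor k/2\rfloor$. Peled, Yadin, and Yehudayoff [10, Corollary 1.3 and (1.1)] proved the following. For fixed $k$ and $\theta\in(0,1)$, the largest possible probability that $n$ $k$-wise independent $\mathrm{Ber}(\theta)$ bits all equal 1 is $\Theta(n^{-\kappa})$.

This allows any word $z_1,\dots,z_n$ to be *planted* with probability at least $cn^{-\kappa}$. Take such bits with $\theta=\min_zR_h(z)$. Let $Z_t=z_t$ if bit $t$ is 1. Otherwise draw $Z_t$ independently from $(R_h-\theta\delta_{z_t})/(1-\theta)$, where $\delta_z$ is the point mass at $z$.

A succession of such blocks is a $k$-environment even if each planted word depends on the earlier blocks. This follows by conditioning on the past and treating the last block first.

### Theorem 3

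As $m\to\infty$, $\epsilon_k(m,0)=\Theta(m^{-\kappa})$.

*Proof:* Call a simple cycle of states a *$B$-cycle* if at least half of its states toss $B$. Suppose that a $B$-cycle can be reached from every reachable state. Under $H_0$, plant in each block of $4m$ trials a word that leads to such a cycle and then circles it. The word causes at least $m$ failures, so $1-r_0\ge cm^{-\kappa}$.

Otherwise, some reachable state leads to no $B$-cycle. Under $H_1$, plant a word leading to that state. Every later path decomposes into cycles that mostly toss $A$, together with fewer than $m$ other steps. Hence $1-r_1\ge cm^{-\kappa}$.

For the matching automaton, choose an integer score $x(y)$ with negative mean under $p_0$ and positive mean $\mu$ under $p_1$. Let $\bar x=\max|x|$ and $L=\lfloor m/2\rfloor$. After each toss, replace a counter $z$ by $\max\{0,z+x(y)\}$. When $z\ge L$, change coins and reset $z$ to zero.

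Fix a constant $c>0$. By the $2\kappa$th moment inequality, a sum of $n$ scores of one coin differs from its mean by more than $cn$ with probability $O(n^{-\kappa})$.

Divide time into cells of length $\lfloor L/(2\bar x)\rfloor$. A cell contains at most one departure from the better coin. If it contains one, that coin has nonnegative total score on some interval of length at least $L/\bar x$ that ends with the cell. Round this length up to the next number $n_i=\lceil(1+\delta)^iL/\bar x\rceil$. For a small constant $\delta$, the score on the enlarged interval exceeds its mean by $cn_i$.

The probability of a departure in a given cell is thus $O(\sum_in_i^{-\kappa})=O(L^{-\kappa})$. Departures therefore have frequency $O(L^{-\kappa-1})$.

Let $N=\lceil2L/\mu\rceil$. A failure at a trial after the $N$th requires either a departure during the last $N$ trials, or a total score below $L$ for the worse coin on those trials. Each possibility contributes $O(L^{-\kappa})$ to the proportion of failures. ∎

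## VI. Unlimited Randomization

With arbitrarily small probabilities available, waiting costs no states. The counter of [1] can then be made to ignore almost all of its observations.

### Theorem 4

For $m\ge2$, $\epsilon_k(m,\infty)=1/(l^{m-1}+1)$.

*Proof:* The lower bound follows from (1).

For the upper bound, let $y_0$ be a face that attains $l$. Declare each trial an *update*, independently with probability $q$. At other trials, keep the state, tossing $B$ in state 1 and $A$ otherwise.

At an update, choose either coin with probability $\frac12$. If it shows $y_0$, move one step toward $m$ or toward 1, according as the observation favors $H_0$ or $H_1$. A move beyond an end is suppressed, and a move out of an end state is made only with probability $\delta$.

For independent outcomes, the updates form a birth-and-death chain. Its stationary ratio $\mu_m/\mu_1$ is $l^{m-1}$ under $H_0$ and $l^{1-m}$ under $H_1$. The interior states have vanishing mass as $\delta\to0$. It therefore suffices to show that, as $q\to0$, the state law approaches this stationary law uniformly over pairwise independent environments.

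Extend the outcomes and update times independently to times $n\le0$. Let $t_1>\dots>t_J$ be the last $J$ updates before trial $n$. The probability that $t_J\le0$ vanishes as $n\to\infty$. For every $t$ and $z$, the variable

$$\sum_{u\ge1}q(1-q)^{u-1}\mathbf 1\{Z_{t-u}=z\}$$

has mean $R_h(z)$ and variance at most $q$. The update times are independent of the outcomes. Hence the law of $Z_{t_i}$, given all outcomes and $t_1,\dots,t_{i-1}$, has expected variation distance $O(\sqrt q)$ from $R_h$. The joint law of $Z_{t_1},\dots,Z_{t_J}$ is therefore within $O(J\sqrt q)$ of the product law.

Under the product law, $m-1$ consecutive updates have a fixed positive probability of sending every state to $m$. Except with a probability that vanishes as $J\to\infty$, the last $J$ updates thus produce the same final state from every starting state, including a stationary one. Let $n\to\infty$, $q\to0$, $J\to\infty$, and $\delta\to0$, in this order. ∎

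## VII. Conclusions

For two known coins and fixed $k$, the solution (4) has the following consequences.

1) Under limited independence, randomization changes the order of the memory required. With pairwise independence, a failure proportion $\epsilon$ takes $\Theta(\ln(1/\epsilon))$ states with unlimited randomization, $\Theta(\ln^2(1/\epsilon))$ states with one fair bit per trial, and $\Theta(1/\epsilon)$ states with none. For independent trials all three orders are logarithmic.

2) Exponential decay in $m$, as in (1), is attainable if and only if the number of random bits per trial is at least of order $m^{1/(2\lfloor\log_2k\rfloor-1)}$. No fixed $k$ and fixed finite $b$ suffice.

3) For deterministic automata the rate improves at every even $k$. For a fixed finite $b\ge1$, the power of $m$ improves only at powers of two. Each doubling of $k$ permits two more levels of nested tests, one for each hypothesis.

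4) The constants in Theorems 1 and 2 have not been matched. The behavior when $k$ grows with $m$, and the extension of Theorem 1 to infinite outcome spaces, remain open.
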